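\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Annealed Estimates for Sparse Linear Regression: Optimal Rates with Correlated Covariates and No Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for efficient sparse regression with correlated covariates are normally stated through the covariance matrix and higher moments of the design. We show that a bound on dependence suffices. It places no restriction on the marginal laws, and it holds for every Gaussian copula with bounded condition number. Under this bound, coordinate descent on a bounded loss with a decreasing scale estimates an $s$-sparse vector in $\R^p$ in polynomial time from $n\gtrsim s\log(2p/s)$ observations. Its truncated squared prediction error is $O(s\log(2p/s)/n)$. Neither the covariates nor the noise need any finite moment, and a small constant fraction of the responses may be corrupted. The estimate benefits from heavy tails without knowing them: for correlated Cauchy covariates, the $\ell_1$ error itself is $O(s\log(2p/s)/n)$. The rate is minimax optimal for stable designs, and optimal up to the logarithm for every non-degenerate design covered by our assumption.
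\end{abstract}

\section{Introduction}

Regression problems in genomics, finance and text analysis often have many more covariates than observations, and only a few of the covariates matter. The usual tool is the Lasso \citep{Tib96}. For a well-conditioned sub-Gaussian design, it estimates an $s$-sparse vector in $\R^p$ from $n\gtrsim s\log p$ observations with squared error of order $s\log p/n$; see \citet{BRT09}. However, covariates in these fields can be both correlated and so heavy-tailed that they have no variance. This paper asks whether sparse regression with such covariates can be solved at the optimal rate in polynomial time.

We observe $(X_i,Y_i)\in\R^p\times\R$ from the model
\begin{equation}\label{model}
Y_i=X_i^T\beta^*+\xi_i+z_i,\qquad i=1,\dots,2n.
\end{equation}
The pairs $(X_i,\xi_i)$ are independent copies of $(X,\xi)$, the noise $\xi$ is independent of $X$, and $\|\beta^*\|_0\le s$. The noise need not be centered, so an intercept is allowed. The numbers $z_i$ are arbitrary. They represent corrupted responses or the error of a sparse approximation.

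If computation is ignored, moments are unnecessary. In the noiseless case, \citet{LM17} proved that $\ell_0$-minimization succeeds with $O(s\log(2p/s))$ observations under a weak small-ball condition. With noise, the $\rho$-estimators of \citet{BB18} have Hellinger risk bounds for any design. Neither procedure is efficient.

The picture for efficient procedures is different. \citet{LM17} showed that basis pursuit attains the optimal sample size when the covariates have about $\log p$ moments; see also \citet{AK21}. They also showed that with four moments it can require $(p/\log p)^{1/4}$ observations for $s=1$. Normalizing the columns does not remove this gap \citep{Men17}. Truncating the data helps. \citet{FWZ21} use about four moments and $n\gtrsim s^2\log p$. \citet{Wei18} asked whether fewer than $\log p$ moments allow both the optimal sample size and the optimal error, and obtained them with $20+\epsilon$ moments. Later work, including \citet{SF24} and \citet{ZZZW26}, also imposes moment conditions.

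Without a variance, decoders have been designed for measurement matrices with independent stable entries \citep{RAOPS12,LZ13}. In fixed dimension, regressors with tail index $\alpha<2$ can improve the rate of M-estimators from $n^{-1/2}$ to $n^{-1/\alpha}$ \citep{DKL92}. An optimal high-dimensional method should retain this gain. To our knowledge, no polynomial-time estimator was known to attain the optimal rate for correlated covariates with arbitrary marginals. Our contributions are:
\begin{itemize}
\item We give a polynomial-time estimator with error $O(s\log(2p/s)/n)$ as soon as $n\gtrsim s\log(2p/s)$. The only assumption on the design is a nonlinear version of a bounded condition number. The constants do not depend on the marginal laws or on $\|\beta^*\|$.
\item The same estimator adapts to the tails. For tail index $\alpha<2$ it satisfies $\|\hat\beta-\beta^*\|_\alpha^\alpha=O(s\log(2p/s)/n)$.
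\item We prove a matching lower bound for stable designs, and a lower bound of order $s/n$ for each non-degenerate design.
\end{itemize}

Section 2 defines the estimator and states the oracle inequalities. Section 3 gives designs that satisfy our assumption, and Section 4 gives the lower bounds. The remaining proofs are in Section 5.

\section{Annealed Estimates and Oracle Inequalities}

\subsection{$\ell_0$-penalized regression with a bounded loss}

We first symmetrize the data by setting $x_i=X_i-X_{n+i}$ and $y_i=Y_i-Y_{n+i}$ for $i\le n$. Let $h(u)=\min(1,u^2)$ and
\[
\rho(u)=\begin{cases}u^2,&|u|\le 1/2,\\ 1/2-(1-|u|)^2,&1/2\le|u|\le1,\\ 1/2,&|u|\ge1.\end{cases}
\]
Then $h/2\le\rho\le h$ and $\rho(2u)\le4\rho(u)$. Moreover $|\rho'|\le1$, and $\rho'$ is $2$-Lipschitz. For a scale $t>0$ and a tuning parameter $\lambda>0$, define
\[
J_t(\beta)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^T\beta}{t}\Big)+\lambda\|\beta\|_0 .
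\]
The estimator has two further inputs, a noise level $\sigma>0$ and a dependence bound $\kappa\ge1$. Put $\tau=\lambda/(28\kappa^2)$. We call $\beta$ \emph{$t$-stable} if no change of a single coordinate decreases $J_t$ by more than $\tau$. The \emph{annealed estimate} $\hat\beta$ is computed as follows.
\begin{enumerate}
\item Set $\beta=0$ and $t=2^M\sigma$, where $M\ge0$ is the least integer for which $t\ge\max_i|y_i|/\sqrt\lambda$.
\item While $\beta$ is not $t$-stable, make the single-coordinate change that decreases $J_t$ the most.
\item If $t=\sigma$, return $\hat\beta=\beta$. Otherwise halve $t$ and go to step 2.
\end{enumerate}
In one coordinate, the loss is piecewise quadratic with at most $4n$ breakpoints. So the best change is found by sorting, in $O(pn\log(2n))$ operations.

The ingredients of this algorithm are known. Lowering the scale is graduated non-convexity \citep{BZ87}. Greedy coordinate methods were analyzed for other losses by \citet{BI09} and \citet{Zha11}. \citet{RAOPS12} proposed $\ell_0$-penalized robust coordinate descent for Cauchy measurements.

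\subsection{Oracle inequalities}

Since $X$ may have no covariance matrix, we measure dependence by a hypercontractive inequality. Write $X_I$ for the coordinates of the generic vector $X$ in a set $I$, and $X_{(j)}$ for its $j$th coordinate.

\begin{definition}[Split Condition]
Let $\kappa\ge1$ and $q=2\kappa/(\kappa+1)$. The vector $X$ satisfies $SC(\kappa)$ if, for every $I\subset\{1,\dots,p\}$ and all measurable $f,g\ge0$,
\begin{equation}\label{SC}
\E\{f(X_I)g(X_{I^c})\}\le\{\E f(X_I)^q\}^{1/q}\{\E g(X_{I^c})^q\}^{1/q}.
\end{equation}
\end{definition}

Inequality \eqref{SC} always holds with $q=2$, and the condition asks for some $q<2$. Let $(X',\xi')$ be an independent copy of $(X,\xi)$. We make two assumptions.
\begin{itemize}
\item \textbf{Assumption 1}: $X$ satisfies $SC(\kappa)$.
\item \textbf{Assumption 2}: $\E h\{(\xi-\xi')/\sigma\}\le c$, where $c$ is the constant in Theorem \ref{main}.
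\end{itemize}
Every noise law satisfies Assumption 2 for some $\sigma$. For Gaussian or Cauchy noise, a constant multiple of the scale parameter suffices. We measure estimation error by
\[
\Phi(v)=\sum_{j=1}^p\varphi_j(v_j),\qquad \varphi_j(u)=\E h\{u(X_{(j)}-X'_{(j)})\}.
\]
Each $\varphi_j$ is continuous, even, and nondecreasing on $[0,\infty)$. For small $v$, $\Phi(v)$ is of order $\|v\|_2^2$ for standard Gaussian marginals and of order $\|v\|_1$ for standard Cauchy marginals.

\begin{theorem}\label{main}
There are constants $c,C_0,C>0$, depending only on $\kappa$, with the following property. Suppose that Assumptions 1 and 2 hold. Let $1\le s\le p$, $\delta\in(0,1)$ and
\[
\frac{C_0}{n}\log\frac{2p}{s\delta}\le\lambda\le\frac cs .
\]
With probability at least $1-\delta$, the following hold simultaneously for all $s$-sparse $\beta^*$ and all $z$ with $\omega:=n^{-1}\sum_{i=1}^{2n}h(z_i/\sigma)\le c$.

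1. The estimation error and the model size satisfy
\[
\Phi\Big(\frac{\hat\beta-\beta^*}{\sigma}\Big)+\lambda\|\hat\beta\|_0\le C(\lambda s+\omega).
\]

2. If $\E^*$ denotes expectation over new independent covariate vectors $X,X'$, then
\[
\E^*\min\big[\sigma^2,\{(X-X')^T(\hat\beta-\beta^*)\}^2\big]\le C\sigma^2(\lambda s+\omega).
\]

3. The algorithm uses $O\{\kappa^2(M+1)pn^2\log(2n)\}$ arithmetic operations.
\end{theorem}

\textbf{Remark 1}: With the smallest $\lambda$ and $z=0$, the sample size requirement is $n\gtrsim s\log\{2p/(s\delta)\}$, and the error is of order $s\log\{2p/(s\delta)\}/n$. The choice $\lambda=C_0\log(2p/\delta)/n$ does not use $s$. Corrupting $m$ responses adds at most $m/n$ to $\omega$. Since $\beta^*$ and $z$ may depend on the data, the bounds hold relative to any $s$-sparse approximation of the regression function for which $\omega\le c$.

\textbf{Remark 2}: The number $M$ is logarithmic in $n$ and $\max_i|y_i|/\sigma$, so it is polynomial in the length of the input. Each update may be rounded to a dyadic grid of mesh at most $\tau t/(2\max_{ij}|x_{ij}|)$. It then still decreases $J_t$ by $\tau/2$. Hence the bit complexity is also polynomial.

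\textbf{Remark 3}: In our proof $C_0$ and $C$ are polynomial in $\kappa$, but $c=\kappa^{-O(\kappa)}$. We make no claim that this dependence is optimal.

\begin{corollary}\label{cor}
Let $0<\alpha\le2$, $\pi>0$ and $w_1,\dots,w_p>0$ satisfy
\[
P(|X_{(j)}-X'_{(j)}|\ge w_ju)\ge\pi u^{-\alpha}\quad\text{for all $j$ and all $u\ge1$}.
\]
When $\alpha=2$, this is required only for $u=1$. On the event of Theorem \ref{main}, if $C(\lambda s+\omega)<\pi$, then
\[
\sum_{j=1}^p|w_j(\hat\beta_j-\beta_j^*)|^\alpha\le C\sigma^\alpha(\lambda s+\omega)/\pi .
\]
\end{corollary}

The estimator does not use $\alpha$, $\pi$ or the $w_j$. The case $\alpha=2$ gives the usual Gaussian rate for all continuous marginals, with $\pi=1/2$ and $w_j$ a median of $|X_{(j)}-X'_{(j)}|$. If $\xi=0$ and $z=0$, every $\sigma>0$ is admissible. All $s$-sparse vectors are then recovered to any precision, in time linear in the number of digits requested.

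\section{Designs Satisfying the Split Condition}

The condition is preserved by coordinatewise transformations.

\begin{lemma}\label{closure}
If $Z$ and $Z'$ are independent and both satisfy $SC(\kappa)$, then so does the vector with coordinates $f_j(Z_{(j)},Z'_{(j)})$, for any measurable $f_1,\dots,f_p$.
\end{lemma}
\begin{proof}
Apply \eqref{SC} to $Z$ with $Z'$ fixed. The resulting bound is a function of $Z'_I$ times a function of $Z'_{I^c}$. Now apply \eqref{SC} to $Z'$.
\end{proof}

Thus each of the following vectors may be given arbitrary marginal laws, which may differ between coordinates.

\begin{itemize}
\item[-] \emph{Independent coordinates} satisfy $SC(1)$.

\item[-] \emph{A Gaussian vector $Z$ whose covariance $\Sigma$ has condition number at most $\kappa$} satisfies $SC(\kappa)$. Indeed, let $u,u'$ be supported on $I,I^c$. Then $\|u+u'\|_2=\|u-u'\|_2$, so
\[
(u+u')^T\Sigma(u+u')\le\kappa(u-u')^T\Sigma(u-u').
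\]
Hence all canonical correlations of $Z_I$ and $Z_{I^c}$ are at most $(\kappa-1)/(\kappa+1)=q-1$. The hypercontractivity theorem of \citet{Nel73} states that \eqref{SC} holds for a Gaussian pair with correlation in $[0,q-1]$. It extends to the independent canonical pairs as in Lemma \ref{closure}.

\item[-] \emph{A law $\mu$ with density $\exp(-A)$, where $aI_p\preceq\nabla^2A\preceq\kappa_0aI_p$ and $a>0$,} satisfies $SC(2\kappa_0-1)$. The two-block case of the entropy inequality of \citet{ALZ24} states that, for every law $\nu$,
\[
\mathrm{KL}(\nu_I\|\mu_I)+\mathrm{KL}(\nu_{I^c}\|\mu_{I^c})\le q\,\mathrm{KL}(\nu\|\mu),\qquad q=2-1/\kappa_0 .
\]
For $f,g$ bounded above and away from zero, take $d\nu\propto fg\,d\mu$. Then $\log\E_\mu fg=\E_\nu\log f+\E_\nu\log g-\mathrm{KL}(\nu\|\mu)$. The last display and the Gibbs variational formula give \eqref{SC}. General $f,g$ follow by approximation.
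\end{itemize}

The second example covers the well-conditioned nonparanormal designs of \citet{LLW09}. Our model differs from Gaussian copula regression \citep{CZ18}, because \eqref{model} is linear in the observed covariates and not in the latent Gaussian ones.

Conversely, \eqref{var} below shows that a Gaussian vector satisfying $SC(\kappa)$ has a correlation matrix with eigenvalues in $[1/\kappa,\kappa]$. So for Gaussian designs, Assumption 1 amounts to a bounded condition number.

\section{Lower Bounds}

In this section $z=0$, and the infima are over all estimators.

\begin{theorem}\label{lower}
1. Let $X$ have any law with $P(X_{(j)}\ne X'_{(j)})\ge1/n$ for at least $s$ indices $j$. Let $\xi\sim N(m,\sigma_0^2)$. Then
\[
\inf_{\tilde\beta}\ \sup_{m\in\R,\ \|\beta^*\|_0\le s}\E\,\Phi\Big(\frac{\tilde\beta-\beta^*}{\sigma_0}\Big)\ge\frac{s}{512n}.
\]

2. Let $X$ have independent coordinates with characteristic function $\exp(-|u|^\alpha)$, where $0<\alpha\le2$. Let $\xi$ be Cauchy with scale $\sigma_0$, and let $s\le p/8$. Then, for some $c_\alpha>0$,
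\[
\inf_{\tilde\beta}\ \sup_{\|\beta^*\|_0\le s}P\Big\{\|\tilde\beta-\beta^*\|_\alpha^\alpha\ge c_\alpha\sigma_0^\alpha\frac{s\log(2p/s)}{n}\Big\}\ge\frac13 .
\]
\end{theorem}

In both cases Assumption 2 holds with $\sigma$ a constant multiple of $\sigma_0$, and such a rescaling changes $\Phi$ by at most a constant factor. So Theorem \ref{main} is optimal up to the logarithm for each design in part 1 that satisfies Assumption 1. Corollary \ref{cor} is optimal up to a constant for every $\alpha$.

\section{Proofs}

\subsection{The Proof of Theorem \ref{main}}

The proof has four steps. We first show that, near the truth, a residual rarely contains two large terms. Next we show that moving single coordinates toward the truth decreases the loss on average. Short moves handle small correlated terms, and full moves remove isolated large terms. The third step transfers this to the sample, uniformly in $\beta$. The last step bounds the error of stable points and follows the algorithm through the scales.

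Below, $C$ denotes constants that depend only on $\kappa$ and may change from line to line. Let $x=X-X'$, with coordinates $x_{(j)}$. Each $x_{(j)}$ is symmetric, and $x$ satisfies $SC(\kappa)$ by Lemma \ref{closure}. Put
\[
\clip(u)=\max\{-1,\min(1,u)\},\qquad\psi=\rho'/2,\qquad H(u)=\min(u^2,|u|).
\]
The function $\psi$ is odd and equals $\min(u,1-u)_+$ for $u\ge0$. Both $\sqrt h$ and $\sqrt H$ are subadditive. Hence $h(u+u')\le2h(u)+2h(u')$, and likewise for $H$.

For $a\in\R^p$ and $e\in\R$, let $b_j=\clip(a_j)$ and define
\[
S=\sum_jb_j,\qquad Q=\sum_jb_j^2,\qquad T=\sum_j\psi(b_j),\qquad U=\sum_j\psi(b_j)^2,
\]
\[
V=Q+H(S),\qquad D=\min_j\big\{|S-b_j|+(Q-b_j^2)^{1/2}\big\},\qquad R=\min(1,D+|e|)\,V .
\]
Thus $V$ measures the size of the row $a$, and $D$ measures what is left after one term is removed. We have $\psi(a_j)=\psi(b_j)$ and $|\psi(b_j)-b_j|=(2|b_j|-1)_+\le b_j^2$. Therefore
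\begin{equation}\label{TS}
|T-S|\le Q,\qquad h(T)\le2V .
\end{equation}
Given $v\in\R^p$, we evaluate these quantities at $a_j=x_{(j)}v_j$, so that $\E Q=\Phi(v)$. The symbol $\Pn$ denotes the average over the $n$ rows.

\subsection{Step 1: A row rarely has two large terms}

\begin{lemma}\label{jump}
For bounded centered variables $f_j=f_j(x_{(j)})$,
\begin{equation}\label{var}
\kappa^{-1}\sum_j\E f_j^2\le\E\Big(\sum_jf_j\Big)^2\le\kappa\sum_j\E f_j^2 .
\end{equation}
In particular $\E V\le2\kappa\Phi(v)$. Moreover, let $N=Q+Q^2+S^2$. If $\Phi(v)\le1$ and $0<\gamma\le1$, then
\begin{equation}\label{onejump}
\E\big[N\,1\{D\ge\gamma\}\big]\le C\gamma^{-4}\Phi(v)^{1+1/\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{var} we use the random splitting argument of \citet{Bra92}. Let $f=\sum_{j\in I}f_j$ and $g=\sum_{j\notin I}f_j$. Apply \eqref{SC} to $1+\epsilon f$ and $1\pm\epsilon g$, and compare the terms of order $\epsilon^2$. This gives $2|\E fg|\le(q-1)(\E f^2+\E g^2)$. Since $q/(2-q)=\kappa$, it follows that
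\[
\kappa^{-1}\E(f-g)^2\le\E(f+g)^2\le\kappa\E(f-g)^2 .
\]
The average of $\E(f-g)^2$ over all subsets $I$ is $\sum_j\E f_j^2$. This proves \eqref{var}.

Now write $\Phi=\Phi(v)$. Let $S_I,Q_I$ be the sums restricted to $I$, and let $V_I=Q_I+H(S_I)$. By \eqref{var} and $1\le q\le2$,
\[
\E H(S_I)^q\le\E S_I^2\le\kappa\Phi,\qquad\E Q_I^q\le\E Q_I+\E Q_I^2\le\Phi+\Phi^2+\kappa\Phi .
\]
Let $B$ be the average of $V_IV_{I^c}$ over all $I$. By \eqref{SC}, $\E B\le C\Phi^{2/q}=C\Phi^{1+1/\kappa}$.

It remains to prove that $N\le C\gamma^{-4}B$ when $D\ge\gamma$. Let $j$ maximize $|b_j|$, and use the superscript $\circ$ for sums that omit $j$. Averaging $Q_IQ_{I^c}$ over $I$ gives
\[
B\ge\frac14\sum_lb_l^2(Q-b_l^2)\ge\frac14(Q^\circ)^2 .
\]
If $(S^\circ)^2\le8Q^\circ$, then $H(S^\circ)\le16\sqrt B$. Otherwise, note that for a uniformly random $I$ the difference $S_I^\circ-S_{I^c}^\circ$ has mean zero and variance $Q^\circ$. By Chebyshev's inequality, for at least half of the sets $I$, both $|S_I^\circ|$ and $|S_{I^c}^\circ|$ are at least $|S^\circ|/4$. Since $H(S_I^\circ)\le2V_I$ and $H(u/4)\ge H(u)/16$, we get $B\ge\frac12\{H(S^\circ)/32\}^2$.

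In both cases $V^\circ:=Q^\circ+H(S^\circ)\le C\sqrt B$. If $D\ge\gamma$, then $V^\circ\ge\gamma^2/4$. Also $Q\le1+V^\circ$ and $|S|\le2+V^\circ$. Hence $N\le C\{1+(V^\circ)^2\}\le C\gamma^{-4}B$.
\end{proof}

\subsection{Step 2: The gain from coordinate moves}

For $o\in\R$, let $r=\sum_ja_j+e+o$, and define
\[
\Gamma_\theta=\sum_j\{\rho(r)-\rho(r-\theta a_j)\},\qquad G=\Gamma_1+6\kappa^2\,\Gamma_{1/(2\kappa)} .
\]

\begin{lemma}\label{gain}
There is $K=K(\kappa)$ such that, for all $a,e,o$,
\[
G\ge F_1-Kh(o)\qquad\text{and}\qquad F_2\le h\Big(\sum_ja_j\Big)\le V,
\]
where
\[
F_1=(1+3\kappa)\rho'(e)S+\frac Q2+3\kappa h(T)-3U-\frac{V}{16\kappa}-KR,\qquad F_2=h(S)-2R .
\]
\end{lemma}

\begin{proof}
Let $0<\theta\le1$. Since $\rho'$ is $2$-Lipschitz,
\begin{equation}\label{taylor}
\rho(r)-\rho(r-\theta a_j)\ge\theta\rho'(r)b_j-\theta^2b_j^2\quad\text{if }|a_j|\le1 .
\end{equation}
If $|a_j|>1$, the left side is at least $-1/2\ge\theta\rho'(r)b_j-\frac32b_j^2$.

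We also have $|\rho'(r)-\rho'(e)|\,|S|\le3V+h(o)$. Indeed, if $|S|\ge1$ or $Q\ge1$, the left side is at most $2|S|\le2V$. Otherwise $r-e=S+o$, and the left side is at most $2\{|S|+\sqrt{h(o)}\}|S|\le3S^2+h(o)$. Thus, for every row,
\begin{equation}\label{crude}
\Gamma_\theta\ge\theta\rho'(e)S-5V-h(o).
\end{equation}
Fix $\gamma\in(0,1/12]$, to be chosen below, and put $K=49\kappa^2\gamma^{-2}$. By \eqref{TS}, $Q/2+3\kappa h(T)\le7\kappa V$. So \eqref{crude} proves the bound on $G$ whenever $\gamma^2V\le R+h(o)$.

Suppose now that $R+h(o)<\gamma^2V$. Then $D+|e|<\gamma$, so $V\le3$ and $|o|\le\gamma\sqrt V\le2\gamma$. Let $j$ attain the minimum in $D$. Then $a_l=b_l=\psi(b_l)$ for $l\ne j$, and $|r-a_j|\le3\gamma$.

\emph{Case $|a_j|\le1/4$.} Here $T=S$, $U=Q$, $|S|\le1$ and $|r|\le1/2$. Hence $\rho'(r)=\rho'(e)+2S+2o$ and $|oS|\le\gamma V$. By \eqref{taylor},
\[
\Gamma_\theta\ge\theta\rho'(e)S+2\theta S^2-\theta^2Q-2\theta\gamma V .
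\]
Consequently $G\ge(1+3\kappa)\rho'(e)S+3\kappa S^2-\frac52Q-8\kappa\gamma V$. This is at least $F_1$ if $8\kappa\gamma\le1/(16\kappa)$.

\emph{Case $|a_j|>1/4$.} By \eqref{taylor}, the indices $l\ne j$ contribute at least $-\gamma$ to $\Gamma_\theta$. Since $\rho$ is $1$-Lipschitz,
\[
\Gamma_\theta\ge\rho(a_j)-\rho\{(1-\theta)a_j\}-7\gamma .
\]
For $\theta=1$, the difference of the two $\rho$ terms is at least $b_j^2/2$. For $\theta\le1/2$ it is at least $\theta\psi(a_j)^2$, because $\rho'\ge|\psi(a_j)|$ on $[|a_j|/2,|a_j|]$ and $|a_j|\ge|\psi(a_j)|$. Therefore
\[
G\ge b_j^2/2+3\kappa\psi(a_j)^2-49\kappa^2\gamma .
\]
On the other hand, $|\rho'(e)S|\le4\gamma$, $Q\le b_j^2+\gamma$ and $h(T)\le\psi(a_j)^2+2\gamma$. Since $V\ge1/16$, we get $G\ge F_1$ if $\gamma$ is a small enough absolute multiple of $\kappa^{-3}$. This proves the bound on $G$.

For the second claim, if all $|a_j|\le1$ then $\sum_ja_j=S$, and the claim is clear. Otherwise $V\ge1$, which gives the upper bound. If in addition $D\ge1/2$, then $F_2\le0$. If $D<1/2$, then $|\sum_ja_j|\ge1-D$, so $h(\sum_ja_j)\ge1-2D\ge F_2$.
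\end{proof}

\begin{lemma}\label{means}
There is $\eta=\eta(\kappa)\in(0,1]$ with the following property. If $e$ is independent of $x$, $\E h(e)\le\eta$ and $\Phi(v)\le\eta$, then
\[
\E F_1\ge\Phi(v)/4,\qquad\E F_2\ge\Phi(v)/(2\kappa).
\]
\end{lemma}

\begin{proof}
Let $0<\gamma\le1/2$ be a new parameter. If $D<\gamma$, then $|S|\le1+\gamma$ and $|T|\le1$. Together with \eqref{TS}, this gives
\begin{align*}
R&\le\{\gamma+\sqrt{h(e)}\}V+N1\{D\ge\gamma\},\\
S^2-h(S)&\le3\gamma S^2+N1\{D\ge\gamma\},\\
T^2-h(T)&\le2N1\{D\ge\gamma\}.
\end{align*}
By Lemma \ref{jump}, each left side has mean at most $C(\gamma+\sqrt\eta+\gamma^{-4}\eta^{1/\kappa})\Phi(v)$. Choosing first $\gamma$ and then $\eta$ makes this an arbitrarily small multiple of $\Phi(v)$.

Independence and symmetry give $\E\rho'(e)S=0$. By \eqref{var}, we have $\kappa\E T^2\ge\E U$, $\E S^2\ge\Phi(v)/\kappa$ and $\E V/(16\kappa)\le\Phi(v)/8$. Substituting into $F_1$ and $F_2$ proves both bounds.
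\end{proof}

\subsection{Step 3: The size of the tuning parameter}

We bound the empirical process relative to the penalty, using symmetrization, contraction and concentration. This scheme was used for $\ell_1$-penalized logistic regression with bounded covariates by \citet{Bun08} and \citet{HGZL20}. Here the next lemma takes the place of boundedness. Nothing in this step uses Assumption 1.

\begin{lemma}\label{column}
Let $g$ be $2$-Lipschitz on $[-1,1]$ with $g(0)=0$. Let $\epsilon_1,\dots,\epsilon_n$ be Rademacher variables independent of the data, and let $0<\mu\le1$. Put
\[
W_j=\sup_{u\in\R}\Big[\sum_{i=1}^n\epsilon_ig\{\clip(ux_{ij})\}-\mu n\varphi_j(u)\Big]\ge0 .
\]
Then $\E\exp(\mu W_j/32)$ is bounded by an absolute constant.
\end{lemma}

\begin{proof}
It suffices to treat $u\ge0$, since $g(-\,\cdot)$ satisfies the same assumptions. For $l\ge1$, let $u_l=\sup\{u\ge0:\varphi_j(u)\le l/(\mu^2n)\}$. If $u_l=\infty$, we read $\clip(u_lx_{ij})$ as the sign of $x_{ij}$. In either case $d_i=\clip(u_lx_{ij})$ satisfies $\E d_i^2\le l/(\mu^2n)$.

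For $0\le u\le u_l$ and $x_{ij}\ne0$, the ratio $\clip(ux_{ij})/d_i$ lies in $[0,1]$ and is a nondecreasing function of $|x_{ij}|$. Condition on the data, and order the indices by decreasing $|x_{ij}|$. Summation by parts gives
\[
\sup_{0\le u\le u_l}\Big|\sum_i\epsilon_i\clip(ux_{ij})\Big|\le\max_{m\le n}\Big|\sum_{i\le m}\epsilon_id_i\Big| .
\]
The contraction principle \citep[Theorem 4.12]{LT91} states that
\[
\E f\Big(\frac12\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\chi(t_i)\Big|\Big)\le\E f\Big(\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|\Big)
\]
for bounded $\mathcal T\subset\R^n$, convex increasing $f$, and $1$-Lipschitz $\chi$ with $\chi(0)=0$. Put $\nu=\mu/32$. This principle, L\'evy's maximal inequality, and the bound $\cosh u\le1+u^2$ on $[-1,1]$ give
\begin{align*}
\E\exp\Big[\nu\sup_{0\le u\le u_l}\sum_i\epsilon_ig\{\clip(ux_{ij})\}\Big]
&\le2\E\exp\Big(4\nu\Big|\sum_i\epsilon_id_i\Big|\Big)\\
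&\le4\exp\{16\nu^2l/\mu^2\}=4\exp(l/64).
\end{align*}
Split the range of $u$ into the sets on which $l-1\le\mu^2n\varphi_j(u)\le l$. The contribution of $u\ge0$ to $\E\exp(\nu W_j)$ is then at most $\sum_{l\ge1}4\exp\{l/64-(l-1)/32\}<\infty$.
\end{proof}

\begin{lemma}\label{ulln}
Let $(x_i,e_i)$ be independent copies of $(x,e)$. If $C_0$ is large enough, then with probability at least $1-\delta/3$, for each $F\in\{F_1,F_2,V\}$ and all $v\in\R^p$,
\begin{equation}\label{dev}
|\Pn F(v)-\E F(v)|\le\frac1{8\kappa}\big\{\Phi(v)+\lambda\max(s,\|v\|_0)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=(S,T,Q,U,b)\in\R^{p+4}$. For fixed $e$, each $F$ vanishes at $\Psi=0$ and is $C$-Lipschitz in Euclidean norm on the attainable values of $\Psi$. Only the term $R$ needs checking. Both $V$ and $\Delta=\min(1,D+|e|)$ are Lipschitz, and for two rows
\[
|R-\tilde R|\le|V-\tilde V|+\min(V,\tilde V)\,|\Delta-\tilde\Delta| .
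\]
If $\Delta\ne\tilde\Delta$, one of the rows has $D<1$, and so $\min(V,\tilde V)\le4$.

Fix an integer $m\ge0$. Put $\zeta=2^m\lambda s$ and $k=\min(p,2^ms)$. Let $Z$ be the supremum of $|\Pn F-\E F|$ over $\{v:\Phi(v)\le\zeta,\ \|v\|_0\le k\}$. By continuity it can be taken over a countable subset containing $0$.

The vector contraction inequality of \citet{Mau16} states that, if $|f_i(v)-f_i(v')|\le L\|\Psi_i(v)-\Psi_i(v')\|_2$ for all $i,v,v'$, then
\[
\E\sup_v\sum_i\epsilon_if_i(v)\le\sqrt2L\,\E\sup_v\sum_{i,l}\epsilon_{il}\Psi_{il}(v).
\]
Apply symmetrization and this inequality to $F$ and to $-F$. Then $n\E Z$ is at most $C$ times a sum of five terms, one for each of $S,T,Q,U,b$. Each term has the form
\[
\E\sup_v\sum_j\sum_i\epsilon_{ij}\,g\{\clip(v_jx_{ij})\},
\]
where $g(u)$ is one of $u,\psi(u),u^2,\psi(u)^2$, and $(\epsilon_{ij})_{i\le n}$ is a Rademacher sequence for each $j$. Such a term is at most $\mu n\zeta+\E\max_{|I|=k}\sum_{j\in I}W_j$. By Jensen's inequality and Lemma \ref{column}, whatever the dependence between columns,
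\[
\E\max_{|I|=k}\sum_{j\in I}W_j\le\frac{32k}\mu\log\Big\{\frac1k\sum_{j=1}^p\E\exp(\mu W_j/32)\Big\}\le\frac{Ck}{\mu}\log\frac{2p}s .
\]
Since $k\le\zeta/\lambda$, we obtain $\E Z\le C\zeta\{\mu+1/(\mu C_0)\}$. Choosing $\mu$ and then $C_0$ gives $\E Z\le\zeta/(64\kappa)$.

Next we use Talagrand's inequality \citep{Bou02}. For functions bounded by $A_1$ with variance at most $A_2$, it gives $Z\le2\E Z+C(\sqrt{A_2u/n}+A_1u/n)$ with probability at least $1-\exp(-u)$. Here $\|\Psi\|_2^2\le5kQ\le5k^2$, so we may take $A_1=Ck$ and $A_2=Ck\zeta$. With $u=c'n\zeta/k$ for a small $c'=c'(\kappa)$,
\[
P\{Z>\zeta/(16\kappa)\}\le\exp\{-c'n\lambda\max(1,2^ms/p)\}.
\]
For $C_0$ large, the sum of these probabilities over $m$ and $F$ is at most $C\log(2p/s)\exp(-c'n\lambda)\le\delta/3$.

Given $v$, take the least $m$ with $\zeta\ge\Phi(v)+\lambda\max(s,\|v\|_0)$. Then $\zeta$ is at most twice this quantity, and \eqref{dev} follows.
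\end{proof}

\subsection{Step 4: Error bounds for stable points}

Put $c_1=\eta/(25\kappa)$ and $\bar\omega_t=n^{-1}\sum_ih\{(y_i-x_i^T\beta^*)/t\}$.

\begin{lemma}\label{stable}
Let $e$ be independent of $x$ with $\E h(e)\le\eta$, and suppose that \eqref{dev} holds. Let $\beta$ be $t$-stable, with $\max\{J_t(\beta),\lambda s,\bar\omega_t\}\le c_1$. Put $v=(\beta^*-\beta)/t$ and $o_i=(y_i-x_i^T\beta^*)/t-e_i$. Then
\[
\Phi(v)+\lambda\|\beta\|_0\le C\{\lambda s+\Pn h(o)\}.
\]
\end{lemma}

\begin{proof}
The scaled residuals of $\beta$ are $r_i=x_i^Tv+e_i+o_i$. Hence
\[
\Pn h(x^Tv)\le4\Pn\rho(r)+2\bar\omega_t\le6c_1,\qquad\lambda\max(s,\|v\|_0)\le2c_1 .
\]
Suppose that $\Phi(v)>\eta$, and choose $u\in(0,1)$ with $\Phi(uv)=\eta$. Lemmas \ref{gain} and \ref{means} and inequality \eqref{dev} give
\[
\Pn h(x^Tv)\ge\Pn h(ux^Tv)\ge\Pn F_2(uv)\ge\frac\eta{2\kappa}-\frac{\eta+2c_1}{8\kappa}\ge\frac\eta{4\kappa}>6c_1 .
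\]
This is a contradiction, so $\Phi(v)\le\eta$.

Let $m$ be the number of indices with $\beta_j\ne0$ and $\beta_j^*=0$. Then $\|v\|_0$ and $\|\beta\|_0$ are at most $s+m$. The move $\beta_j\mapsto\beta_j+\theta tv_j$ replaces $r_i$ by $r_i-\theta x_{ij}v_j$. If $\beta_j^*\ne0$, it raises the penalty by at most $\lambda$. For the other $m$ indices it does not raise the penalty, and for $\theta=1$ it lowers the penalty by $\lambda$. Summing the stability inequalities over the support of $v$ gives
\[
\Pn\Gamma_{1/(2\kappa)}\le\lambda s+\tau(s+m),\qquad\Pn\Gamma_1\le\lambda s-\lambda m+\tau(s+m).
\]
Since $(1+6\kappa^2)\tau\le\lambda/4$, we obtain $\Pn G\le8\kappa^2\lambda s-\frac34\lambda m$. In the other direction, Lemmas \ref{gain} and \ref{means} and inequality \eqref{dev} give
\[
\Pn G\ge\tfrac14\Phi(v)-\tfrac18\{\Phi(v)+\lambda(s+m)\}-K\Pn h(o).
\]
Thus $\frac18\Phi(v)+\frac58\lambda m\le9\kappa^2\lambda s+K\Pn h(o)$.
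\end{proof}

We can now finish the proof. Take $c\le c_1/10$. Apply Lemma \ref{ulln} twice, once with $e_i=0$ and once with $e_i=(\xi_i-\xi_{n+i})/\sigma$. For the second choice, Chernoff's bound gives $\Pn h(e)\le3c$ except with probability $\exp(-nc)\le\exp(-n\lambda)\le\delta/3$. We work on the intersection of these three events, which does not depend on $\beta^*$ or $z$. For every $t\ge\sigma$,
\[
\bar\omega_t\le\bar\omega_\sigma\le6c+4\omega\le10c .
\]

We claim that every scale starts with $J_t(\beta)\le c_1$. At the first scale, $J_t(0)\le\lambda\le c_1$. Suppose that the claim holds at scale $t$, and let $\beta$ be the stable point reached there. Descent preserves $J_t\le c_1$. So Lemma \ref{stable} with $e=0$ gives $\Phi(v)+\lambda\|\beta\|_0\le Cc$. By Lemma \ref{gain}, $\rho(r)\le2V+2h(o)$. By \eqref{dev} and $\E V\le2\kappa\Phi(v)$, it follows that $J_t(\beta)\le C_1c$, where $C_1$ depends on $\kappa$ but not on $c$. Choose $c\le c_1/(4C_1)$. Then $J_{t/2}(\beta)\le4J_t(\beta)\le c_1$, which proves the claim.

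At the last scale $t=\sigma$, apply Lemma \ref{stable} with the second choice of $e$. Now $o_i=(z_i-z_{n+i})/\sigma$, so $\Pn h(o)\le2\omega$. This proves part 1. Part 2 follows from $\E h(x^Tv)\le\E V\le2\kappa\Phi(v)$. Each of the $M+1$ scales has at most $c_1/\tau=O(\kappa^2n)$ updates, which proves part 3. \qed

\subsection{Proof of Corollary \ref{cor}}

We claim that $\varphi_j(u)\ge\pi\min(1,|w_ju|^\alpha)$. If $|w_ju|\ge1$ or $\alpha=2$, restrict the expectation to the event $|x_{(j)}|\ge w_j$. In the remaining case, restrict it to $|ux_{(j)}|\ge1$. This proves the claim. For $v=(\hat\beta-\beta^*)/\sigma$ we have $\Phi(v)<\pi$, so $|w_jv_j|<1$ for every $j$. Hence $\pi\sum_j|w_jv_j|^\alpha\le\Phi(v)\le C(\lambda s+\omega)$. \qed

\subsection{Proof of Theorem \ref{lower}}

By scaling we may take $\sigma_0=1$.

\emph{Part 1.} We use Assouad's method. For each of $s$ indices $j$ as in the statement, choose $u_j>0$ with $\varphi_j(u_j)=1/(8n)$, and let $m_j$ be a median of $X_{(j)}$. Draw these coefficients $\beta_j^*$ independently and uniformly from $\{0,u_j\}$, and set the others to zero. Let the noise mean be $-\sum_j\beta_j^*m_j$.

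The symmetrization inequality $P(|X_{(j)}-m_j|\ge u)\le2P(|x_{(j)}|\ge u)$ shows that two models differing only in coordinate $j$ have Hellinger affinity
\[
\E\exp\{-u_j^2(X_{(j)}-m_j)^2/8\}\ge1-2\varphi_j(u_j)=1-1/(4n)
\]
per observation. For $2n$ observations the affinity is at least $1/2$. So the two error probabilities of any test sum to at least $1/8$. Therefore $|\tilde\beta_j-\beta_j^*|\ge u_j/2$ with probability at least $1/16$. On that event the $j$th term of $\Phi$ is at least $\varphi_j(u_j)/4=1/(32n)$. Summing over $j$ proves the bound.

\emph{Part 2.} By the sparse Varshamov--Gilbert lemma \citep{RH19}, there is a set $\Omega\subset\{0,1\}^p$ of $s$-sparse vectors with pairwise Hamming distance at least $s/2$ and $\log|\Omega|\ge(s/8)\log\{1+p/(2s)\}$. Since there are eight disjoint supports, we may also assume $|\Omega|\ge8$. Take $\beta^*\in u\Omega$.

The Kullback--Leibler divergence between standard Cauchy laws at distance $a$ is $\log(1+a^2/4)$. Also $X^Tv$ has the law of $\|v\|_\alpha X_{(1)}$. Hence two models whose coefficients differ by $v$ have divergence
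\[
2n\,\E\log\{1+\|v\|_\alpha^2X_{(1)}^2/4\}\le C_\alpha n\|v\|_\alpha^\alpha\le2C_\alpha nsu^\alpha .
\]
For $\alpha<2$, the first inequality follows by integrating the tail bound $P(|X_{(1)}|>a)=O(a^{-\alpha})$. For $\alpha=2$ it follows from $\log(1+a)\le a$.

Let $u^\alpha$ be a small multiple of $\log(2p/s)/n$, so that all divergences are at most $\frac13\log|\Omega|$. By Fano's inequality, every test has average error probability at least $1/3$. Distinct parameters satisfy $\|v\|_\alpha^\alpha\ge su^\alpha/2$, and $\|v+v'\|_\alpha^\alpha\le2\|v\|_\alpha^\alpha+2\|v'\|_\alpha^\alpha$. So rounding $\tilde\beta$ to the nearest parameter is correct whenever $\|\tilde\beta-\beta^*\|_\alpha^\alpha<su^\alpha/8$. This proves the bound. \qed

\section{Summary}

Under a bound on the dependence between groups of covariates, sparse linear regression can be solved in polynomial time at the rate $s\log(2p/s)/n$, whatever the marginal laws of the covariates and the noise. Heavy tails improve the estimation of the coefficients, and the annealed estimate obtains this improvement automatically.

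Three limitations remain. The Split Condition excludes designs with tail dependence, such as the multivariate $t$ law. The required sample size in our proof grows like $\kappa^{O(\kappa)}$ in the dependence bound. Finally, the estimator takes upper bounds on $\kappa$ and on the noise level as inputs.

\end{document}
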